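# When Is Reward Learning Tractable? A Dichotomy for Decision Models and a Model-Free Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) infers a reward through a decision model, which specifies how rewards become noisy choices. For linear rewards and known transitions, we determine which decision models allow this in polynomial time. A model consists of the rule by which the demonstrator acts and the rule by which it expects to act later. Apart from two linear cases, reward learning is tractable exactly when these rules coincide. For every other pair, including the Boltzmann-rational model, finding a reward that reproduces the behavior is NP-hard, and merely predicting the behavior is as hard as learning parity with noise. When the rules coincide, the learner does not need to know them. For any fixed number of actions, we construct a polynomial-size linear program (LP) that retains every reward compatible with the behavior and admits only rewards that nearly reproduce it. Its sample complexity is independent of the number of states. The same results separate return-based from regret-based models of human feedback.

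## 1 Introduction

Reward learning rests on an assumption about how people choose. In IRL, the usual assumptions are maximum causal entropy (Ziebart et al., 2010) and Boltzmann rationality, in which the demonstrator applies a softmax to the optimal action values (Ramachandran & Amir, 2007; Neu & Szepesvári, 2007). Econometrics uses random utility shocks with a specified distribution (Rust, 1987). Reinforcement learning from human feedback (RLHF) usually assumes a logistic link.

Kim et al. (2024) raised two objections to fitting such models by maximum likelihood: the optimization is difficult, and the model may be wrong. They proposed an LP that uses no decision model and estimates the *feasible reward set*, the rewards for which the demonstrator is nearly optimal (Ng & Russell, 2000; Metelli et al., 2021). However, a demonstrator who gives every action positive probability is optimal only when all actions tie. The feasible set always contains the zero reward, and it can miss the reward that generated the behavior.

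Two questions therefore remain. For which decision models is reward learning computationally feasible at all? When can it be done without knowing the model?

Both answers turn on one property. Call a demonstrator *consistent* if it correctly anticipates its own future choices. The states that influence a consistent demonstrator's decisions are the states it goes on to visit. Under any inconsistency, however slight, the anticipated and actual trajectories can be made to separate over a long horizon. The demonstrator then responds to a part of the environment in which it is never observed, and that part can encode a hard problem.

The paper establishes the following results.

- **A dichotomy (Theorem 3.3).** Outside two linear cases, a decision model admits efficient reward learning if and only if it is consistent, assuming NP ≠ RP. Under a standard cryptographic assumption, the same boundary holds for predicting behavior by any method.
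- **Prediction without a model (Theorem 4.2).** For a fixed number of actions, one polynomial-time algorithm predicts every consistent demonstrator. It needs only a smoothness bound, and no state has to be seen twice.
- **An LP for the reward (Theorem 4.3).** Its solution set contains the true reward. With polynomially more data, it rejects every reward that any statistical test could reject (Corollary 4.4).
- **Human feedback (Section 5).** Return-based comparisons with an unknown link fit into the same LP. Regret-based comparisons are intractable even with a known link.

Appendix A discusses further related work.

## 2 Preliminaries

### 2.1 Markov Decision Processes and Decision Models

A *task* is a finite Markov decision process (MDP) with $H$ layers of states, an initial state $s_1$, $A\ge2$ actions, and transition kernel $P$. It has features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_1\le R/H$, where $R\ge1$. Rewards are $r_\theta=\langle\theta,\phi\rangle$, with $\theta$ in a given polytope $\Theta\subseteq[-1,1]^d$. We write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$, which is zero in the last layer. The simplex over actions is $\Delta$, and $\|\cdot\|$ is the Euclidean norm.

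A *surplus function* is a convex, coordinatewise nondecreasing $G:\mathbb R^A\to\mathbb R$ with $G(0)=0$ and $G(z+t\mathbf 1)=G(z)+t$. It is 1-Lipschitz in the maximum norm, and its subgradients lie in $\Delta$. One should read $G(z)$ as the value of facing a choice with payoffs $z$, and $\nabla G(z)$ as the choice probabilities.

For $L\ge1$, let $\mathcal G_L$ be the set of surplus functions with $L$-Lipschitz gradient. Every $F\in\mathcal G_L$ satisfies (Nesterov, 2004, Theorem 2.1.5)

$$F(z')\ge F(z)+\langle\nabla F(z),z'-z\rangle+\tfrac1{2L}\|\nabla F(z')-\nabla F(z)\|^2.\tag{1}$$

A *decision model* is a pair $(\Psi,G)$ of surplus functions with $\Psi\in\mathcal G_L$ for some $L$. It maps $\theta$ to the policy $\pi_\theta$ defined by

$$Q(s,a)=r_\theta(s,a)+PV(s,a),\qquad V(s)=G(Q(s)),\qquad \pi_\theta(s)=\nabla\Psi(Q(s)),$$

where $Q(s)=(Q(s,a))_a\in[-R,R]^A$. The demonstrator acts by $\Psi$ and expects to act later by $G$. The model is *consistent* if $G=\Psi$, and we then write its policy as $\pi_{\theta,G}$.

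The table gives examples. Here $\mathrm{lse}_\beta(z)=\beta\log\sum_ae^{z_a/\beta}$, and additive constants are omitted because they do not affect the policy.

| Model | $\Psi$ | $G$ |
|---|---|---|
| Maximum causal entropy | $\mathrm{lse}_\beta$ | $\Psi$ |
| Random utility with smooth shocks $\varepsilon$ | $\mathbb E\max_a(z_a+\varepsilon_a)$ | $\Psi$ |
| Strongly convex policy regularizer $\Omega$ | $\max_{p\in\Delta}\{\langle p,z\rangle-\Omega(p)\}$ | $\Psi$ |
| Boltzmann-rational | $\mathrm{lse}_\beta$ | $\max_a z_a$ |
| Misjudged temperature | $\mathrm{lse}_\beta$ | $\mathrm{lse}_{\beta'}$, $\beta'\ne\beta$ |

### 2.2 IRL: Learning from Demonstrations

The data are i.i.d. pairs consisting of a task and one trajectory of the demonstrator $\pi_e=\pi_{\theta^*}$ in that task, where $\theta^*\in\Theta$. Tasks come from an unknown distribution, as prompts or road maps would. A single fixed MDP is a special case. Unless stated otherwise, $\mathbb E$ averages over a fresh task and demonstration. We measure the error of a policy by

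$$\operatorname{err}(\pi)=\mathbb E\sum_{h=1}^H\|\pi(s_h)-\pi_e(s_h)\|^2.$$

Given $\epsilon$, a *reward learner* must return, with probability at least $2/3$, some $\hat\theta\in\Theta$ with $\operatorname{err}(\pi_{\hat\theta})\le\epsilon$. A *predictor* has the easier job of returning any polynomial-time computable policy with this error. Either is *efficient* if its running time is polynomial in $d,H,R,1/\epsilon$ and the description lengths of the tasks and of $\Theta$.

For any function $V$ on states and $Q=r+PV$, telescoping gives

$$\mathbb E\sum_h\big[V(s_h)-Q(s_h,a_h)\big]=\mathbb E\Big[V(s_1)-\sum_hr(s_h,a_h)\Big].\tag{2}$$

**Numerical precision.** For a known model, we assume that $G$, $\Psi$ and $\nabla\Psi$ can be evaluated to any number of bits in polynomial time. Perturbing each reward by $\eta$, and each transition row by $\eta$ in $\ell_1$, changes $Q$ by at most $2HR\eta$. Policies and trajectory laws then change by a polynomial multiple of $\eta$. We may therefore describe our constructions with real numbers and round them to polynomially many bits. For the same reason, transitions need only be known to inverse-polynomial accuracy.

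## 3 IRL with a Known Decision Model

### 3.1 Two Constructions

Our hard tasks have two parts. The demonstrator first crosses a *screen*. This leads either to a zero-reward *sink* or to a second part, the *vault*. The value of the vault affects the demonstrator's choices, although the demonstrator almost never enters it.

**Lemma 3.1 (Screen).** *Suppose $G\ne\Psi$ and $\Psi$ is not affine. There are constants $\epsilon_0,c_0>0$ and a rational $\xi\in(0,1]$ with the following property. For all large $n$, one can construct in polynomial time a screen with $n+2$ layers and bounded rewards independent of $\theta$. When the vault has value $\xi y$, let $\mathbb P_y$ be the law of the demonstrator's path through the screen, and let $q_y$ be its action distribution at $s_1$. Then:*

*(a) for $y\in\{0,1\}$, the path enters the vault with probability at most $e^{-c_0n}$;*

*(b) $\mathbb P_0/3\le\mathbb P_1\le3\mathbb P_0$;*

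*(c) $\|q_y-q_1\|\ge\epsilon_0$ for every $y\le0.95$.*

*Proof.* See Appendix B. ∎

Any nonlinearity in $G$ lets the vault compute a hard function of the reward.

**Lemma 3.2 (Vault).** *Suppose $G$ is not affine. Let $\theta=(u,1)$ with $u\in[0,1]^n$, and let $\lambda\in(0,1]$ be rational. Each of the following vaults can be constructed in polynomial time, with horizon and feature norms polynomial in $n$.*

*(a) For a graph $([n],E)$, a vault of value $\lambda F(u)$, where $F(u)\le\sum_{\{i,j\}\in E}|u_i-u_j|$ with equality on $\{0,1\}^n$.*

*(b) For $x\in\{0,1\}^n$, a vault of value $\lambda\cdot(\langle x,u\rangle\bmod2)$ for all $u\in\{0,1\}^n$. Only its features depend on $x$.*

*Proof.* See Appendix C. ∎

### 3.2 The Dichotomy

In *learning parity with noise* (LPN), one receives independent samples $(x,\langle x,u\rangle+e\bmod2)$, where $x\in\{0,1\}^n$ is uniform and $e\sim\mathrm{Bernoulli}(1/4)$. The LPN assumption states that no polynomial-time algorithm recovers every $u\in\{0,1\}^n$ with probability at least $1/2$ (Blum et al., 1993).

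**Theorem 3.3.** *Fix a decision model $(\Psi,G)$, known to the learner. If $G=\Psi$, or if $G$ or $\Psi$ is affine, an efficient reward learner exists. In every other case, there is a constant accuracy $\epsilon>0$ at which both of the following hold.*

*(i) No efficient reward learner exists unless NP = RP, even when all demonstrations come from one explicitly given MDP.*

*(ii) Under the LPN assumption, no efficient predictor exists and no polynomial-time algorithm recovers $\theta^*$. This holds even though $\theta^*$ lies in a known finite set within which $O(d)$ demonstrations identify it.*

*Proof.* See Appendix D. ∎

**The two linear cases.** If $\Psi$ is affine, the demonstrator ignores the reward. If $G$ is affine, it expects to ignore the reward in all later steps, so $Q$ is linear in $\theta$ and each decision is a static regression problem. Among demonstrators that respond to rewards and expect to go on doing so, consistency is necessary and sufficient for tractability.

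**Boltzmann rationality versus maximum causal entropy.** Given the full policy, these two models determine the reward up to the same transformations (Skalse et al., 2023). Theorem 3.3 shows that they differ computationally. For Boltzmann-rational demonstrators, no polynomial-time method has a general guarantee, whether it uses likelihood, posterior sampling or an LP. This is so even when the model is exactly correct.

## 4 IRL with an Unknown Decision Model

In this section $\pi_e=\pi_{\theta^*,G^*}$ for an unknown $G^*\in\mathcal G_L$. The learner knows $L$ and nothing else about $G^*$. Define

$$\mathcal R(\epsilon)=\{\theta\in\Theta:\ \operatorname{err}(\pi_{\theta,G})\le\epsilon\text{ for some }G\in\mathcal G_L\}.$$

The set $\mathcal R(0)$ consists of the rewards that unlimited data cannot rule out. Throughout, $\epsilon,\delta\in(0,1)$, and $C_A$ denotes a constant depending only on $A$.

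### 4.1 LP Formulation

**Control costs.** A consistent demonstrator maximizes reward minus a convex cost of its action distribution.

**Lemma 4.1.** *For each $G\in\mathcal G_L$ there are $\Omega:\Delta\to[0,3R]$ and $\omega:\Delta\to[-2R,2R]^A$ such that*

$$\Omega(q)\ge\Omega(p)+\langle\omega(p),q-p\rangle+\tfrac1{2L}\|q-p\|^2\qquad(p,q\in\Delta),\tag{3}$$

$$G(z)=\max_{p\in\Delta}\{\langle p,z\rangle-\Omega(p)\}\qquad(\|z\|_\infty\le R),\tag{4}$$

*and the maximum in (4) is attained at $p=\nabla G(z)$.*

*Proof.* See Appendix E. ∎

The demonstrator's objective is linear in $(\theta,\Omega)$, so both can be LP variables. To discretize $\Omega$, let $\mathcal P$ be the set of points of $\Delta$ whose coordinates are multiples of $1/\lceil A/\rho\rceil$. Every point of $\Delta$ is within $\ell_1$ distance $\rho$ of $\mathcal P$, and $|\mathcal P|\le(A/\rho+2)^{A-1}$.

**Forecasting the demonstrator.** The obstacle is that the cost $\Omega(\pi_e(s))$ depends on a distribution from which we see only one draw. We first learn to forecast that distribution. A *forecast* $f$ assigns to each state a probability distribution on $\mathcal P$. For

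$$w=(\theta,c,\omega)\in\mathcal W:=[-1,1]^d\times[-3R,3R]^{\mathcal P}\times[-2R,2R]^{\mathcal P\times[A]},$$

define

$$Q_w^f=r_\theta+PV_w^f,\qquad V_w^f(s)=\mathbb E_{p\sim f(s)}\big[\langle p,Q_w^f(s)\rangle-c_p\big].$$

The *score* of a trajectory $\tau$ is

$$T(w;f,\tau)=\sum_h\mathbb E_{p\sim f(s_h)}\big\langle e_{a_h}-p,\ Q_w^f(s_h)-\omega_p\big\rangle.$$

For fixed $f$, the score is linear in $w$. At the true parameters, its expectation controls the error of $f$.

Given $w$, construct a forecast $f_w$ on any task by working backward through the layers. At state $s$, the vector $Q_w^f(s)$ is already determined. Let $f_w(s)$ be a solution, chosen by a fixed rule, of the small LP

$$\min_{f(s)}\ \max_{a}\ \mathbb E_{p\sim f(s)}\big\langle e_a-p,\ Q_w^f(s)-\omega_p\big\rangle.\tag{5}$$

The algorithm passes once through the data. In round $t$, it forms $f_{w_t}$ on task $t$ and takes a projected gradient ascent step on $w\mapsto T(w;f_{w_t},\tau^t)$. It returns

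$$\bar\pi(s)=\frac1N\sum_{t=1}^N\mathbb E_{p\sim f_{w_t}(s)}[p].$$

**Reward set estimation.** Now take a grid $\mathcal P$, possibly with a different mesh $\rho$, and let $\hat p(s)\in\mathcal P$ be nearest to $\bar\pi(s)$ in $\ell_1$. Take $N$ fresh demonstrations, and introduce a variable $v^t(s)$ for each state of task $t$. Let $\hat{\mathcal R}$ be the set of $\theta\in\Theta$ for which some $(c,\omega,v)$ with $(\theta,c,\omega)\in\mathcal W$ satisfies

$$\frac1N\sum_{t=1}^N\Big[v^t(s_1^t)-\sum_h\big(r_\theta(s_h^t,a_h^t)-c_{\hat p(s_h^t)}\big)\Big]\le11RH\rho,\tag{6}$$

$$v^t(s)\ge\sum_ap_a\big(r_\theta(s,a)+Pv^t(s,a)\big)-c_p\qquad\text{for all }t,\ s,\ p\in\mathcal P,\tag{7}$$

$$c_q\ge c_p+\langle\omega_p,q-p\rangle+\tfrac1{2L}\|q-p\|^2\qquad\text{for all }p,q\in\mathcal P.\tag{8}$$

All these constraints are linear. Constraints (6) and (7) follow the duality-gap and primal-feasibility constraints of Kim et al. (2024), with mixed actions in place of actions. Constraint (8), in the style of Afriat (1967), lets the cost range over strongly convex functions.

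### 4.2 Guarantees

**Theorem 4.2.** *Run the forecasting algorithm with $\rho=\epsilon/(24LRH^2)$ on*

$$N\ge C_A\big(d+\log(1/\delta)\big)(LRH^2/\epsilon)^{A+1}$$

*demonstrations. Then $\operatorname{err}(\bar\pi)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* See Appendix E. ∎

**Theorem 4.3.** *Form (6)–(8) with $\rho=\epsilon/(44LRH)$, after running the forecasting algorithm to accuracy $H\rho^2/A$. If each stage uses*

$$N\ge C_A\big(d+\log(1/\delta)\big)(LRH/\epsilon)^{3A+3}$$

*demonstrations, then with probability at least $1-\delta$,*

$$\theta^*\in\mathcal R(0)\subseteq\hat{\mathcal R}\subseteq\mathcal R(\epsilon).$$

*Every feasible point explicitly gives a model $\hat G\in\mathcal G_L$ with $\operatorname{err}(\pi_{\theta,\hat G})\le\epsilon$. For fixed $A$, both stages run in polynomial time.*

*Proof.* See Appendix F. ∎

**Sample complexity.** Neither bound depends on the number of states. We assume no coverage condition, no regularity of the task distribution, and no parametric form for the value function. We have not optimized the exponents. Some growth with $A$ is to be expected, since the case $H=1$ already includes estimating the gradient of an unknown convex function of $A-1$ variables.

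### 4.3 Degeneracy and Transfer

If all actions tie under $r_\theta$ at every state, then $\pi_{\theta,G}$ is the constant policy $\nabla G(0)$. Hence $\hat{\mathcal R}$ excludes all such degenerate rewards, unless the demonstrator is itself within error $\epsilon$ of a constant policy. More generally, the ambiguity left by the LP is present in the data.

**Corollary 4.4.** *Fix $n\ge1$ and apply Theorem 4.3 with $\epsilon=1/(4AHn^2)$. On its success event, every $\theta\in\hat{\mathcal R}$ has a model $G\in\mathcal G_L$ such that no test on $n$ demonstrations distinguishes $(\theta,G)$ from $(\theta^*,G^*)$ with both error probabilities at most $1/3$.*

*Proof.* Choose $G$ with $\operatorname{err}(\pi_{\theta,G})\le\epsilon$, and couple the two policies until their first disagreement. The laws of one demonstration differ in total variation by at most

$$\tfrac12\mathbb E\sum_h\|\pi_{\theta,G}(s_h)-\pi_e(s_h)\|_1\le\tfrac12\sqrt{AH\epsilon}=\frac1{4n}.$$

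For $n$ demonstrations the distance is at most $1/4$, whereas such a test requires distance at least $1/3$. ∎

For example, fix any new environment, and call $\theta$ *bad* if planning for it there can lose more than $\eta$ in true reward. Suppose $n$ demonstrations suffice, with unlimited computation, to reject each bad $\theta$ under each $G\in\mathcal G_L$. Then, from a number of demonstrations polynomial in $n$, every reward returned by the LP transfers with loss at most $\eta$.

## 5 Reinforcement Learning from Human Feedback

### 5.1 Return-Based Feedback and Integration with IRL

In the feedback model of Kim et al. (2024), an evaluator prefers $\tau^1$ to $\tau^2$ with probability $\ell(r(\tau^1)-r(\tau^2))$, for an unknown nondecreasing link $\ell$. This is a task with $H=1$. Its two actions carry the feature sums of the two trajectories, and its surplus function is

$$G(z)=z_2+\int_0^{z_1-z_2}\ell(t)\,dt.$$

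If $\ell$ is Lipschitz, then $G\in\mathcal G_L$ for some $L$. Likewise, choosing one of $K$ trajectories under unknown smooth utility shocks is a task with $H=1$ and $A=K$. Consistency is automatic because there is no later decision.

Theorem 4.3 therefore gives a polytope $\hat{\mathcal R}_{\rm HF}$ from the feedback and a polytope $\hat{\mathcal R}_{\rm IRL}$ from the demonstrations. Their intersection is again described by an LP. With probability at least $1-2\delta$, it contains $\theta^*$, and each of its points reproduces both data sources to error $\epsilon$. The evaluator and the demonstrator may follow different unknown models.

### 5.2 Regret-Based Feedback

Knox et al. (2024) argue that people compare trajectory segments by their regret $\sum_h(V^*(s_h)-Q^*(s_h,a_h))$, where $V^*$ and $Q^*$ are the optimal value functions. Their model applies a logistic link to the difference in regret.

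**Corollary 5.1.** *Statements (i) and (ii) of Theorem 3.3 hold for regret-based comparisons, with error measured by the mean squared error of the preference probabilities.*

*Proof.* Take the hard tasks for the Boltzmann-rational model with $A=2$ and $\beta=1$. Ask the evaluator to compare the two one-step segments starting at $s_1$. The answer is distributed as the demonstrator's first action. Both reductions in Appendix D can generate this action, and both use only the learner's accuracy at $s_1$. ∎

## 6 Conclusion

Outside two linear cases, consistency marks the computational boundary of reward learning for the decision models studied here. With consistency, the model can be left unspecified and the compatible rewards can be computed by an LP. Without it, even exact knowledge of the model does not give an efficient learner.

Our algorithm needs accurate transitions and a fixed number of actions, and its polynomial rates are probably loose. It also remains open whether inconsistent demonstrators become learnable when the data cover all the states they plan for.

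## A Related Work

**Known decision models.** The duality between surplus functions and control costs is classical (Chiong et al., 2016; Geist et al., 2019). The tractable half of Theorem 3.3 is the standard convex argument behind maximum causal entropy IRL, included for completeness. Schlaginhaufen & Kamgarpour (2026) prove fast rates for that model and show that its empirical likelihood can be nonconvex. Nonconvexity of one objective does not exclude other algorithms, whereas Theorem 3.3 applies to all of them. LPN has been used to prove hardness of exploration (Golowich et al., 2024). We are not aware of an earlier computational classification of decision models.

**Unknown decision models.** Lazzati et al. (2024) and Kim et al. (2026) develop feasible reward sets for partial coverage and for suboptimal demonstrators, respectively. The closest predecessors of Section 4 are in econometrics. For binary choices and finitely many states, Norets & Tang (2014) characterize the parameters compatible with an unknown shock distribution by linear conditions. Buchholz et al. (2021) give an estimator for continuous states. Estimating the choice probabilities first goes back to Hotz & Miller (1993), and normally relies on repeated visits or on smoothing across nearby states. Theorem 4.2 requires neither.

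**Unknown links and calibration.** For $H=1$, our problem is index regression with an unknown link (Kalai & Sastry, 2009; Agarwal et al., 2014), which Kallus (2025) studies for preference data. Step (5) and the gradient update adapt the minimax approach to calibrated forecasting (Foster & Vohra, 1998; Abernethy et al., 2011). Gopalan et al. (2023) use calibration to handle all convex losses at once. In our setting the index is nonlinear in $\theta$ and depends on the unknown model. We handle this by testing each forecast against its own action values.

## B Proof of Lemma 3.1

Write $\Phi=\nabla\Psi$. This map is Lipschitz and invariant under adding multiples of $\mathbf 1$.

**A point of disagreement.** Let $U$ be the open set of points near which the support of $\Phi$ is constant. By continuity, small perturbations can only enlarge the support. In any open ball, a point with the largest support therefore lies in $U$, so $U$ is dense.

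Suppose $\Phi(z)\in\partial G(z)$ at every rational $z\in U$. By continuity this holds everywhere. Then $\nabla G=\nabla\Psi$ almost everywhere and $G=\Psi$, a contradiction. So at some rational $z\in U$, a subgradient of $G$ differs from $\Phi(z)$. Both are probability vectors, so after renaming the actions, the subgradient has the larger first coordinate.

Put $g(D)=G(z+De_1)-G(z)$. There are rationals $0<\alpha_0<\alpha_1\le1$ and constants $D_0,C_0>0$ such that all slopes of $g$ on $[0,D_0]$ lie in $[\alpha_1,1]$, and for $D\in[0,D_0]$,

$$\Phi_1(z+De_1)\le\alpha_0,\qquad e^{-C_0D}\Phi(z)\le\Phi(z+De_1)\le e^{C_0D}\Phi(z).\tag{9}$$

The second bound uses $z\in U$ and the Lipschitz property. Let $\sigma=(\alpha_1-\alpha_0)/3$. Choose a rational $\xi\in(0,1]$ with $\xi\le\sigma D_0$ and $e^{C_0\xi/\sigma}\le3/2$.

**A counter.** Create states $(t,k)$ for $0\le k\le t\le n$. For $t<n$, the reward vector is $z-G(z)\mathbf 1$. Action 1 leads to $(t+1,k+1)$, and every other action leads to $(t+1,k)$. At $(n,k)$ the rewards are zero, and every action leads to the vault with probability

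$$\nu(k)=\min\Big\{1,\max\Big\{0,\frac{k/n-\alpha_0-\sigma}{\sigma}\Big\}\Big\}.$$

Otherwise it leads to the sink, which has a copy in every layer and has value zero.

Let $V_t(k)$ be the value of $(t,k)$, and let $D_t(k)=V_t(k+1)-V_t(k)$. Then

$$V_n(k)=\xi y\,\nu(k),\qquad V_t(k)=V_{t+1}(k)+g(D_{t+1}(k)),$$

and the action distribution at $(t,k)$ is $\Phi(z+D_{t+1}(k)e_1)$.

For $y\in\{0,1\}$, we claim that every $D_t(k)$ lies in $[0,\xi/(\sigma n)]$. This holds for $t=n$. For smaller $t$,

$$D_t(k)=D_{t+1}(k)+g(D_{t+1}(k+1))-g(D_{t+1}(k)).$$

The slopes of $g$ lie in $[0,1]$, so the right side is a convex combination of $D_{t+1}(k)$ and $D_{t+1}(k+1)$. The claim follows by induction.

Let $W(y)=V_0(0)$. As a composition of convex nondecreasing maps, $W$ is convex and nondecreasing, and $W(0)=0$. For $y=1$, the inequality $g(D)\ge\alpha_1D$ gives

$$V_t(k)\ge(1-\alpha_1)V_{t+1}(k)+\alpha_1V_{t+1}(k+1).$$

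Since $\nu(k)=1$ for $k\ge(\alpha_1-\sigma)n$, Hoeffding's inequality yields, for large $n$,

$$W(1)\ge\xi\,\mathbb E\,\nu(\mathrm{Bin}(n,\alpha_1))\ge\xi(1-e^{-2\sigma^2n})\ge\xi/2.$$

**The initial state.** Let $p$ be a value of $\Phi$ with the largest possible support. Since $\Phi$ is not constant, the closed set $\{\Phi=p\}$ has a boundary point $z_0$. In a small ball around $z_0$, all values of $\Phi$ have the same support and agree coordinatewise within a factor of 2.

There are rational $z_1,z_2$ arbitrarily close to $z_0$ with $\Phi(z_1)\ne\Phi(z_2)$. After adding a small multiple of $\mathbf 1$ to $z_2$, we may assume $z_2\ge z_1$. Set $b=20(z_2-z_1)$ and $z'=z_2-b$. Choose the points so close to $z_0$ that $b\in[0,\xi/2]^A$ and both $z'$ and $z_2$ lie in the ball.

Give $s_1$ the reward vector $z'$. Action $a$ leads to $(0,0)$ with probability $b_a/W(1)$, and otherwise to the sink. Thus

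$$q_y=\Phi\Big(z'+\frac{W(y)}{W(1)}\,b\Big).$$

**Verification.** For (a), by (9) the final count is stochastically dominated by $\mathrm{Bin}(n,\alpha_0)$. Entering the vault requires a count above $(\alpha_0+\sigma)n$, which has probability at most $e^{-2\sigma^2n}$.

For (b), the first action changes the likelihood ratio by a factor of at most 2. By (9), the counter changes it by a factor of at most $e^{C_0\xi/\sigma}\le3/2$. All other conditional probabilities are independent of $y$.

For (c), the function $\chi(t)=\langle b,\Phi(z'+tb)\rangle$ is nondecreasing by convexity of $\Psi$. Applying (1) in both directions gives

$$\chi(1)-\chi(0.95)=20\langle z_2-z_1,\Phi(z_2)-\Phi(z_1)\rangle>0.$$

If $y\le0.95$, then $W(y)\le0.95\,W(1)$. Hence $\|q_y-q_1\|\ge(\chi(1)-\chi(0.95))/\|b\|=:\epsilon_0$. ∎

## C Proof of Lemma 3.2

**An approximate kink.** A convex odd function is linear, so some rational $v$ has $G(v)+G(-v)>0$. For an integer $K\ge1$, let

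$$\gamma(t)=G(tKv),\qquad \kappa(j)=\gamma(j+1)-2\gamma(j)+\gamma(j-1)\ge0.$$

Let $\mu>0$ be the difference between the limiting slopes of $t\mapsto G(tv)$ at $+\infty$ and $-\infty$. Then $\sum_{j\in\mathbb Z}\kappa(j)=K\mu$, while $\kappa(0)/K\to\mu$ as $K\to\infty$. Fix $K$ so that

$$\kappa(0)>0,\qquad\sum_{j\ne0}|\kappa(j)|\le\kappa(0)/4.\tag{10}$$

**Adding values.** Let $l_0,l_1,\dots$ be affine functions of $u$, and let $b_i>0$. We construct a vault of value

$$l_0(u)+\sum_ib_i\,\gamma(l_i(u)).\tag{11}$$

Its first state has reward $l_0(u)$ for every action. For each $i$, append $\lceil b_i\rceil$ layers. Each has an active state with reward vector $l_i(u)Kv$ and an idle state with zero rewards. The active state is entered with probability $b_i/\lceil b_i\rceil$, regardless of the previous state and action.

All actions in a layer have the same continuation value. Since $G(z+t\mathbf 1)=G(z)+t$, the contributions of the layers add up to (11). All rewards are linear in $\theta=(u,1)$. The form (11) is preserved under multiplication by $\lambda$, so it suffices to treat $\lambda=1$.

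**Cuts.** Take

$$F(u)=\frac1{\kappa(0)}\sum_{\{i,j\}\in E}\big[\gamma(u_i-u_j)+\gamma(u_j-u_i)\big].$$

The convex even function $\gamma(t)+\gamma(-t)$ equals $0$ at $t=0$ and $\kappa(0)$ at $t=1$. It is therefore at most $\kappa(0)|t|$ on $[-1,1]$, with equality at $0$ and $\pm1$. This proves (a).

**Parities.** Let $h(k)=(k\bmod2)+3k^2$. Its second differences $y_k=h(k+1)-2h(k)+h(k-1)$ lie in $\{4,8\}$. Let $B$ be the matrix indexed by $1,\dots,n-1$ with zero diagonal and off-diagonal entries $B_{kj}=\kappa(k-j)/\kappa(0)$.

By (10), the map $\zeta\mapsto y-B\zeta$ is a contraction of $[0,12]^{n-1}$ into itself. Let $\zeta$ be its fixed point, which is found by solving a well-conditioned linear system. The numbers $b_j=\zeta_j/\kappa(0)$ are nonnegative and bounded, and $\sum_jb_j\kappa(k-j)=y_k$. Hence $h(k)-\sum_jb_j\gamma(k-j)$ has zero second differences on $\{0,\dots,n\}$. It agrees there with an affine function $l(k)$ whose coefficients are $O(n^2)$.

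For $u\in\{0,1\}^n$ and $k=\langle x,u\rangle$, counting the pairs with $x_iu_i\ne x_ju_j$ gives

$$k(n-k)=\frac1{\kappa(0)}\sum_{i\ne j}\gamma(x_iu_i-x_ju_j).$$

Since $-3k^2=3k(n-k)-3nk$, we obtain

$$k\bmod2=l(k)-3nk+\sum_jb_j\gamma(k-j)+\frac3{\kappa(0)}\sum_{i\ne j}\gamma(x_iu_i-x_ju_j).$$

This has the form (11), with $O(n^2)$ bounded weights that do not depend on $x$. This proves (b). ∎

## D Proof of Theorem 3.3

**Tractable cases.** If $\Psi$ is affine, every $\theta$ has error zero. Otherwise, consider

$$\mathcal L(\theta)=\mathbb E\sum_h\big[\Psi(Q_\theta(s_h))-Q_\theta(s_h,a_h)\big].$$

Since $a_h\sim\nabla\Psi(Q_{\theta^*}(s_h))$, inequality (1) gives

$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge\operatorname{err}(\pi_\theta)/(2L).$$

If $G$ is affine, then $Q_\theta$ is linear in $\theta$, so the integrand is convex. If $G=\Psi$, then (2) rewrites $\mathcal L(\theta)$ as $\mathbb E[V_\theta(s_1)-\sum_hr_\theta(s_h,a_h)]$. This integrand is convex because $G$ is convex and nondecreasing.

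In both cases the gradients have norm at most $2RH$. Projected stochastic gradient descent achieves expected excess loss $O(RH\sqrt{d/N})$, and Markov's inequality completes the argument.

In the remaining cases, Lemmas 3.1 and 3.2 both apply. Set $\Theta=[0,1]^n\times\{1\}$ and $\epsilon=\epsilon_0^2/40$.

**Part (i).** Approximating MAX-CUT within any constant factor above $16/17$ is NP-hard (Håstad, 2001). Given a graph, do the following for each $k\in\{1,\dots,|E|\}$.

1. Attach the vault of Lemma 3.2(a), with $\lambda=\xi/k$, to the screen.
2. Generate demonstrations by sampling paths from $\mathbb P_1$ and using the action distribution $\nabla\Psi(0)$ afterward.
3. Run the reward learner for its allotted time.

Suppose $k$ is the maximum cut size, and let $u^*$ be the indicator vector of a maximum cut. Under $\theta^*=(u^*,1)$, the vault has value $\xi$. A simulated demonstration can thus be coupled to agree with a true one unless it enters the vault. By Lemma 3.1(a), the entire polynomial-size sample is within total variation $o(1)$ of a true sample.

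With probability $2/3-o(1)$, the learner returns $(\hat u,1)$ with error at most $\epsilon$. Lemma 3.1(c) then forces $F(\hat u)>0.95k$. Moreover,

$$F(\hat u)\le\sum_{\{i,j\}\in E}|\hat u_i-\hat u_j|=\int_0^1\operatorname{cut}(\{i:\hat u_i>t\})\,dt.$$

So one of the at most $n+1$ threshold cuts has size above $0.95k$. Returning the best cut found over all $k$ gives a randomized $0.95$-approximation. Since $0.95>16/17$, this implies NP ⊆ BPP, and hence NP = RP.

**Part (ii).** For uniform $x\in\{0,1\}^n$, let the task be the screen followed by the vault of Lemma 3.2(b), with $\lambda=\xi$. Under $\theta^*=(u,1)$, the path through the screen has law $\mathbb P_y$, where $y=\langle x,u\rangle\bmod2$.

Given an LPN sample $(x,b)$, build this task and draw a path from

$$\tilde{\mathbb P}_b=\tfrac32\mathbb P_b-\tfrac12\mathbb P_{1-b}.$$

By Lemma 3.1(b), this is a probability distribution. To sample from it, draw $\tau\sim\mathbb P_b$ and accept with probability $1-\mathbb P_{1-b}(\tau)/(3\mathbb P_b(\tau))$. Each attempt succeeds with probability $2/3$. Since $b=y$ with probability $3/4$, the resulting path has law

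$$\tfrac34\tilde{\mathbb P}_y+\tfrac14\tilde{\mathbb P}_{1-y}=\mathbb P_y.$$

Complete the trajectory as in part (i). This converts LPN samples into demonstrations, up to exponentially small total variation. In particular, recovering $\theta^*$ would solve LPN.

Now suppose a predictor returns $\pi$ with $\operatorname{err}(\pi)\le\epsilon$. Let $\hat y(x)\in\{0,1\}$ indicate which of $q_0,q_1$ is nearer to $\pi(s_1)$ on task $x$. A wrong answer costs squared error at least $\epsilon_0^2/4$, so $\hat y$ is wrong on at most a tenth of all $x$. For uniform $x$, the bit $\hat y(x)\oplus\hat y(x\oplus e_i)$ therefore equals $u_i$ with probability at least $4/5$. Majority votes recover $u$, contradicting the LPN assumption.

Finally, two distinct $u,u'\in\{0,1\}^n$ give different parities on half of all $x$. The corresponding laws of $(x,a_1)$ differ in total variation by at least $\epsilon_0/4$. Pairwise tests and a union bound over the $2^n$ candidates identify $u$ from $O(n)$ demonstrations. ∎

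## E Proofs of Lemma 4.1 and Theorem 4.2

**Lemma 4.1.** Define

$$\Omega(p)=\max_{\|z\|_\infty\le R}\Big\{\langle p,z\rangle-G(z)+\tfrac1{2L}\|p-\nabla G(z)\|^2\Big\}.$$

Taking $z=0$ shows $\Omega\ge0$, and $\Omega\le2R+1\le3R$. Let $z_p$ be a maximizer, and set $\omega(p)=z_p+(p-\nabla G(z_p))/L$. Then $\|\omega(p)\|_\infty\le2R$. Using $z_p$ in the maximum that defines $\Omega(q)$ and expanding the square gives (3).

By definition, $\langle p,z\rangle-\Omega(p)\le G(z)$ whenever $\|z\|_\infty\le R$. For $p=\nabla G(z)$, inequality (1) says that $z$ attains the maximum defining $\Omega(p)$. Equality therefore holds at this $p$, which proves (4). ∎

**Theorem 4.2.** Let $\Omega,\omega$ be given by Lemma 4.1 for $G^*$, and set $w^*=(\theta^*,\Omega|_{\mathcal P},\omega|_{\mathcal P})\in\mathcal W$. For every $w\in\mathcal W$ and every forecast $f$,

$$\|Q_w^f(s)-\omega_p\|_\infty\le R+3RH+2R\le6RH.$$

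Hence $|T(w;f,\tau)|\le M:=12RH^2$. The proof has three steps.

*Step 1: the score at $w^*$ bounds the error.* Fix a forecast $f$, and abbreviate $V^f=V^f_{w^*}$ and $Q^f=Q^f_{w^*}$. Let $V_e,Q_e$ be the demonstrator's value functions. By (4) and backward induction, $V^f\le V_e$.

Also, $V_e(s)=\langle\pi_e(s),Q_e(s)\rangle-\Omega(\pi_e(s))$, so (2) gives

$$\mathbb E\,V_e(s_1)=\mathbb E\sum_h\big[r_{\theta^*}(s_h,a_h)-\Omega(\pi_e(s_h))\big].$$

Apply (2) to $V^f$, and then use (3):

$$\begin{aligned}
0&\le\mathbb E\big[V_e(s_1)-V^f(s_1)\big]\\
&=\mathbb E\sum_h\mathbb E_{p\sim f(s_h)}\big[\langle\pi_e(s_h)-p,Q^f(s_h)\rangle-\Omega(\pi_e(s_h))+\Omega(p)\big]\\
&\le\mathbb E\,T(w^*;f,\tau)-\frac1{2L}\,\mathbb E\sum_h\mathbb E_{p\sim f(s_h)}\|p-\pi_e(s_h)\|^2.
\end{aligned}\tag{12}$$

*Step 2: $f_w$ has a small score at $w$.* By the minimax theorem, the value of (5) equals

$$\max_{q\in\Delta}\ \min_{p\in\mathcal P}\ \langle q-p,\ Q_w^f(s)-\omega_p\rangle.$$

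Choosing $p$ nearest to $q$ bounds this by $6RH\rho$. Thus $T(w;f_w,\tau)\le M\rho/2$ for every trajectory $\tau$.

*Step 3: regret.* Write $T_t(w)=T(w;f_{w_t},\tau^t)$, and rescale $\mathcal W$ to $[-1,1]^m$, where $m=d+(A+1)|\mathcal P|$. A linear function bounded by $M$ on this cube has gradient norm at most $M$. Projected gradient ascent from the origin, with step size $\sqrt{m/N}/M$, has regret at most $M\sqrt{mN}$ (Zinkevich, 2003). Allowing a factor of 2 for rounding the iterates, Step 2 gives

$$\frac1N\sum_tT_t(w^*)\le\frac{M\rho}2+2M\sqrt{\frac mN}.$$

The iterate $w_t$ depends only on earlier demonstrations. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, the average of $\mathbb E[T_t(w^*)\mid\text{past}]$ exceeds the left side by at most $M\sqrt{2\log(1/\delta)/N}$. Combining this with (12) and Jensen's inequality,

$$\operatorname{err}(\bar\pi)\le2LM\Big(\frac\rho2+2\sqrt{\frac mN}+\sqrt{\frac{2\log(1/\delta)}N}\Big).$$

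We have $2LM\rho=\epsilon$ and $|\mathcal P|\le(A/\rho+2)^{A-1}$. For the stated $N$, the bracket is at most $\rho$, which proves the theorem. ∎

## F Proof of Theorem 4.3

By Theorem 4.2, with probability at least $1-\delta/2$ we have $\operatorname{err}(\bar\pi)\le H\rho^2/A$. The stated sample size suffices because

$$\frac{LRH^2}{H\rho^2/A}=\frac{44^2A(LRH)^3}{\epsilon^2}.$$

Condition on such a $\bar\pi$. By the Cauchy–Schwarz inequality and the choice of $\hat p$,

$$\mathbb E\sum_h\|\hat p(s_h)-\pi_e(s_h)\|_1\le2H\rho.\tag{13}$$

**The population duality gap.** Call $\Omega:\Delta\to\mathbb R$ *admissible* if it is $(1/L)$-strongly convex and $3R$-Lipschitz in $\ell_1$. Put $G_\Omega(z)=\max_{p\in\Delta}\{\langle p,z\rangle-\Omega(p)\}$. By conjugate duality, $\hat G:=G_\Omega-G_\Omega(0)$ lies in $\mathcal G_L$, and its gradient is the maximizer.

Let $V,Q$ be the values defined by $r_\theta$ and $G_\Omega$. They differ from those of $(\theta,\hat G)$ by a constant in each layer. In particular, each $Q(s)$ is within $R$ of a multiple of $\mathbf 1$ in the maximum norm. Define

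$$\Gamma(\theta,\Omega)=\mathbb E\Big[V(s_1)-\sum_h\big(r_\theta(s_h,a_h)-\Omega(\pi_e(s_h))\big)\Big].$$

By (2) and strong convexity,

$$\Gamma(\theta,\Omega)=\mathbb E\sum_h\big[G_\Omega(Q(s_h))-\langle\pi_e(s_h),Q(s_h)\rangle+\Omega(\pi_e(s_h))\big]\ge\frac{\operatorname{err}(\pi_{\theta,\hat G})}{2L}.\tag{14}$$

**The empirical duality gap.** For given $(\theta,c)$, the least solution of (7) is

$$U(s)=\max_{p\in\mathcal P}\Big\{\sum_ap_a\big(r_\theta(s,a)+PU(s,a)\big)-c_p\Big\}.$$

Let

$$D(\theta,c)=U(s_1)-\sum_h\big(r_\theta(s_h,a_h)-c_{\hat p(s_h)}\big),$$

and let $\hat D(\theta,c)$ be its average over the fresh demonstrations. On $\mathcal W$ we have $|D|\le8RH$ and

$$|D(\theta,c)-D(\theta',c')|\le2R\|\theta-\theta'\|_\infty+2H\|c-c'\|_\infty.$$

Take a net of accuracy $\rho/16$ for $\theta$ and $R\rho/16$ for $c$. The logarithm of its size is $O((d+|\mathcal P|)\log(1/\rho))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $|\hat D-\mathbb ED|\le RH\rho$ for all $(\theta,c)$. Assume this event.

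Suppose that $c=\Omega|_{\mathcal P}$ for an admissible $\Omega$. The map $p\mapsto\langle p,Q(s)\rangle-\Omega(p)$ is $4R$-Lipschitz on $\Delta$ in $\ell_1$, so backward induction gives $0\le V-U\le4RH\rho$. By (13), replacing $c_{\hat p(s_h)}$ with $\Omega(\pi_e(s_h))$ changes the expectation by at most $6RH\rho$. Therefore

$$|\hat D(\theta,c)-\Gamma(\theta,\Omega)|\le11RH\rho.\tag{15}$$

**The inclusion $\mathcal R(0)\subseteq\hat{\mathcal R}$.** Suppose $\operatorname{err}(\pi_{\theta,G})=0$, and take $\Omega,\omega$ from Lemma 4.1 for this $G$. By (3), $\Omega$ is admissible, and the restrictions of $\Omega$ and $\omega$ to $\mathcal P$ satisfy (8). By (4), the values $V,Q$ are those of $(\theta,G)$.

Almost surely $\pi_e(s_h)=\nabla G(Q(s_h))$, so every summand in (14) vanishes and $\Gamma(\theta,\Omega)=0$. Taking $v^t=U$ satisfies (7), and (15) gives (6).

**The inclusion $\hat{\mathcal R}\subseteq\mathcal R(\epsilon)$.** Given a feasible point $(\theta,c,\omega,v)$, define

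$$\Omega(q)=\max_{p\in\mathcal P}\Big\{c_p+\langle\omega_p,q-p\rangle+\tfrac1{2L}\|q-p\|^2\Big\}.$$

Each piece is $(1/L)$-strongly convex, and its gradient on $\Delta$ is at most $2R+1\le3R$ in the maximum norm. So $\Omega$ is admissible, and (8) gives $\Omega|_{\mathcal P}=c$.

Since $v^t\ge U$, constraint (6) implies $\hat D(\theta,c)\le11RH\rho$. By (15), $\Gamma(\theta,\Omega)\le22RH\rho$. By (14), the model $\hat G=G_\Omega-G_\Omega(0)$ satisfies

$$\operatorname{err}(\pi_{\theta,\hat G})\le44LRH\rho=\epsilon.$$

**Running time.** For fixed $A$, both grids have polynomial size. Evaluating $\bar\pi$ on a task requires solving $N$ copies of (5) per state. The system (6)–(8) has polynomially many variables and constraints. Both stages therefore run in polynomial time. ∎
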